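# The Complexity of Maximum Margin Clustering via Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cutting plane maximum margin clustering (CPMMC)* carries the one-slack method for training support vector machines over to a non-convex clustering problem. Its original analysis asserts that polynomially many constraints suffice, as in the supervised case. We show that this assertion is false and determine the correct bound. For data of radius $R$, regularization parameter $C$ and precision $\epsilon$, the worst-case number of constraints added by CPMMC is $2^{\Theta(CR^2/\epsilon)}$. The upper bound is independent of the sample size and the dimension, and extends to general latent-variable losses. The lower bound holds from every starting point, on $n=\Theta(CR^2/\epsilon)$ samples with at most four non-zero features each. If the subproblems are solved globally, a lower bound of the same form holds for every rule of selecting constraints. Finally, CPMMC can simulate any space-bounded computation: deciding whether it puts two given samples in the same cluster is PSPACE-hard under randomized reductions.

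## 1 Introduction

Clustering asks for a division of unlabeled data into well separated groups. *Maximum margin clustering (MMC)*, introduced by Xu et al. [16], judges a division by the margin that a *support vector machine (SVM)* achieves on it. The first algorithms used semidefinite programming [16] or alternating optimization [18].

For supervised SVMs, Joachims [3] obtained linear training time by replacing the $n$ margin constraints with $2^n$ constraints sharing one slack variable. A cutting plane method needs only $O(CR^2/\epsilon)$ of them [4]. Zhao, Wang and Zhang [20] applied this idea to MMC. Their algorithm, CPMMC, solves each non-convex subproblem by the *constrained concave-convex procedure (CCCP)* [12]. They state that the number of constraints is at most a constant times $C/\epsilon^2$, and hence that the running time is $O(sn)$, where $s$ is the sparsity. The same design was then used for multiclass and multiple kernel clustering [21, 19].

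Behind these works lies the question of whether a small working set still suffices once convexity is lost. In this paper we answer it, up to the constant in the exponent.

- The number of constraints is at most $2^{O(CR^2/\epsilon)}$, whatever the sample size and dimension (Theorem 4.1).
- CPMMC can need $2^{\Omega(CR^2/\epsilon)}=2^{\Omega(n)}$ constraints, from every starting point (Theorem 4.3).
- On some datasets, every working set whose relaxation approximates the global optimum has size $2^{\Omega(CR^2/\epsilon)}$ (Theorem 4.4). Exponential size is needed even for two separated Gaussian clusters (Theorem 5.2).
- Computing the output of CPMMC is PSPACE-hard under randomized reductions (Theorem 4.5), although the decision version of MMC itself lies in NP.

Section 2 recalls the algorithm and earlier work. Section 3 constructs datasets on which CPMMC simulates a Boolean network. Section 4 proves the main theorems, section 5 examines their scope, and section 6 concludes.

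## 2 Notations and Related Works

**2.1 Maximum Margin Clustering** Given samples $x_1,\dots,x_n$, call $u_i=w^Tx_i+b$ the *score* of $x_i$. A *cut* is a vector $c\in\{0,1\}^n$, with value
$$g_c(u)=\frac1n\sum_i c_i(1-|u_i|).$$
For a *working set* $\Omega$ of cuts, consider
$$(2.1)\qquad \min_{w,b,\ \xi\ge0}\ \tfrac12\|w\|^2+C\xi\quad\text{s.t.}\quad g_c(u)\le\xi\ \ (c\in\Omega),\qquad \Big|\sum_i u_i\Big|\le l .$$
With $\Omega=\{0,1\}^n$ this is the MMC problem of [20], whose value we denote by OPT. We assume $0\le l\le n/2$.

One CCCP step sets $y_i=\operatorname{sign}(u_i)$ at the current point, with $\operatorname{sign}(0)=1$. It then solves the *quadratic program (QP)* obtained from (2.1) by replacing each $|u_i|$ with $y_iu_i$. Table 1 gives the whole algorithm. An empty working set yields $w=0$ and then the all-ones cut, so we begin with that cut in place.

| | CPMMC |
|---|---|
| 1 | Let $\Omega=\{\mathbf 1\}$ and take any starting point. |
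| 2 | Perform CCCP steps from the current point, obtaining $(w,b,\xi)$. |
| 3 | Form the most violated cut: $c_i=1$ if and only if $\lvert u_i\rvert<1$. |
| 4 | If $g_c(u)\le\xi+\epsilon$, output the signs of the scores. Otherwise add $c$ to $\Omega$ and return to step 2. |

Table 1: The algorithm of [20].

A pass through steps 2–4 is a *round*. Our upper bounds allow any positive number of QPs per round. Our lower bounds for CPMMC allow any rule that solves at least two QPs per round and keeps the last solution. This includes running CCCP to convergence, and any test that compares successive QP values.

The lower bounds are proved for $b=0$ with no balance constraint, the setting of [20, Theorem 4.3]. Section 4 explains how to restore both.

**2.2 Bounds for Cutting Plane Methods** The proof of [20, Theorem 4.3] tracks a Lagrangian dual of (2.1). It identifies the quantities $t_i$ obtained from the dual optimum with the absolute scores of the primal iterate. This step needs a global solution and a zero duality gap, and neither is available.

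Kelley's convergence proof [6] rests on the separation of iterates, and our upper bounds make that argument quantitative. Without regularization, his method can take exponentially many steps even on convex problems [9]. The quadratic regularizer removes this behavior in the convex case [4].

The closest work we know for non-convex problems is by Pirani [10], who studies cutting plane approximation of differences of convex functions through covering numbers. The sharpness result there concerns uniform approximation and, as that paper notes, gives no lower bound on a run. Ustun and Rudin [13] observe stalling of cutting plane methods on non-convex learning problems. Li et al. [8] prove polynomial bounds for a convex relaxation of MMC.

Karnin et al. [5] prove NP-hardness for a hard-margin form of MMC. Such results do not bound the number of cuts, because (2.1) is already non-convex for a single cut. Our results on runs are analogous to those for $k$-means [14, 11] and the simplex method [2].

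**2.3 Notations** Throughout, $\|x_i\|\le R$, and each sample has at most $s$ non-zero features. Asymptotic statements assume $CR^2\ge1$ and $\epsilon<1$. For $v,v'\in\mathbb R^D$ we write $\langle v,v'\rangle=\frac1D\sum_jv_jv_j'$ and $\|v\|_D^2=\langle v,v\rangle$.

## 3 Simulating a Boolean Network via Cutting Planes

We construct data for which the relaxed problem has a local minimum near each vertex of a cube. The cut added at one vertex pushes CCCP to a prescribed next vertex, at which the cuts from all earlier vertices are slack.

**3.1 The Dataset** Fix $k\ge3$ and put
$$h=2^k+4,\quad \nu=14h+1,\quad \omega=(2^k-2)(k-1)+\tfrac12,\quad \beta=2k+6\omega,\quad \delta=\frac1{4(\beta+1)}.$$
Thus $h\ge12$, $\beta\ge81$ and $\beta>4k$. In this section, implied constants depend only on $k$.

A *$k$-network* is a map $\Phi:\{\pm1\}^D\to\{\pm1\}^D$ with the following properties.

- Output $j$ is a function $\Phi_j$ of the bits in a list $N_j(1),\dots,N_j(k)$. Repetitions are allowed.
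- Each bit occurs exactly $k$ times in all the lists together.
- Each $\Phi_j$ is *balanced*: $\sum_{e\in\{\pm1\}^k}\Phi_j(e)=0$.

The bits are partitioned into triples. A state is *even* if its product over every triple is $1$. An orbit $a_0,\dots,a_T$, with $a_{t+1}=\Phi(a_t)$, is *spread* if its states are even and $|\langle a_t,a_{t'}\rangle|\le\delta$ whenever $t\ne t'$.

Let $\tau=4\nu\epsilon/(3\beta)$. Use coordinates $(p,v)\in\mathbb R\times\mathbb R^D$ defined by
$$w=\Big(\sqrt{4hC/\nu}\;p,\ \sqrt{C\tau/(\nu D)}\;v\Big).$$
Multiplied by $\nu/C$, the objective becomes
$$(3.2)\qquad J=2hp^2+\tfrac\tau2\|v\|_D^2+\nu\xi .$$
A cut is added when $\nu(g_c-\xi)>3\beta\tau/4$.

We specify each sample by its score, a linear form in $(p,v)$. For each bit $j$ we include:

1. one *memory* sample, with score $\tau v_j$;
2. $12h-1$ *anchors*, with score $p/4$;
3. one *counterweight*, with score $p/4-2\tau a_{0j}v_j$;
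4. for each $e\in\{\pm1\}^k$, a pair of *gate probes* with scores $p+\tau(2^{1-k}a_{0j}v_j\pm L)$, where
$$L(p,v)=\sum_{i=1}^ke_iv_{N_j(i)}-\tfrac12\Phi_j(e)v_j-(k-1)p;$$
5. for each of the four even sign patterns $e$ on the triple $I$ containing $j$, a pair of *parity probes* with scores $p\pm\tau L$, where
$$L(p,v)=\omega\Big(\sum_{i\in I}e_iv_i+\frac p2\Big).$$

There are $h$ pairs of probes per bit, and $n=\nu D$ samples in all. The score $\theta p+\tau z^Tv$ belongs to the sample
$$(3.3)\qquad x=\Big(\theta\sqrt{\nu/(4hC)},\ z\sqrt{\tau\nu D/C}\Big),\qquad\text{so that}\qquad C\|x\|^2=O(1+\epsilon D).$$

**3.2 The Cuts** Every cut that will occur contains all the samples that are not probes. The cut $\mathbf 1$ also contains all the probes, and the cut $c^\circ$ contains none of them. For an even state $a$, the cut $c(a)$ contains one probe from each pair, namely the one with the smaller score at $(1,a)$.

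**THEOREM 3.1.** *Let $a$ be even. Then $|L(1,a)|\ge\frac12$ for every pair of probes, and*
$$(3.4)\qquad \frac1D\sum_{\rm pairs}\operatorname{sign}(L(1,a))\,L(p,v)=\langle\beta a-\Phi(a),v\rangle-\frac p2 .$$

*Proof.* Consider the gate forms of bit $j$ at $(1,a)$. The form whose pattern matches $a$ is at least $\frac12$, and the others are at most $-\frac12$. Since $\Phi_j$ is balanced, these forms sum to $-2^k(k-1)p$. Their signed sum is twice the matching form minus this total:
$$2\sum_ia_{N_j(i)}v_{N_j(i)}-\Phi(a)_jv_j+(\omega-\tfrac12)p .$$

Distinct even patterns on a triple have dot product $-1$. So at $(1,a)$ the matching parity form equals $7\omega/2$, and the other three equal $-\omega/2$. The four forms sum to $2\omega p$, and their signed sum is $2\omega\sum_{i\in I}a_iv_i-\omega p$.

Adding the two signed sums and averaging over $j$ gives (3.4). $\square$

Write $d_t=\beta a_t-\Phi(a_t)$ and $\ell_t(p,v)=\langle d_t,v\rangle-p/2$. On a spread orbit, $\langle a_{t+1},a_{t'}\rangle\ge-\delta$ for all $t<t'\le T$. Hence
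$$(3.5)\qquad \ell_t(1,0)=-\tfrac12,\qquad \ell_t(1,a_{t'})\le(\beta+1)\delta-\tfrac12=-\tfrac14\quad(t<t'\le T).$$

Suppose the memory samples have labels $y\in\{\pm1\}^D$ and all other labels are $+1$. Put
$$H=1+12h-3hp-\tau\langle y,v\rangle+2\tau\langle a_0,v\rangle,\qquad r=h(1-p)-2\tau\langle a_0,v\rangle .$$
Summing over the samples and using (3.4), the QP constraints of $\mathbf 1$, $c^\circ$ and $c(a_t)$ are respectively
$$(3.6)\qquad \nu\xi\ge H+2r,\qquad \nu\xi\ge H,\qquad \nu\xi\ge H+r+\tau\ell_t(p,v).$$

**3.3 The CCCP Steps** Let $\Omega=\{\mathbf 1,c^\circ,c(a_0),\dots,c(a_t)\}$, keep the labels above, and substitute $p=1+\tau q$. Ignoring $\xi\ge0$ for the moment, the least feasible slack is $\nu\xi=H+r+\tau\Gamma$, where
$$\Gamma(q,v)=\max\Big\{|hq+2\langle a_0,v\rangle|,\ \max_{j\le t}\ell_j(1+\tau q,v)\Big\}.$$
Since $H+r=1+13h-4hp-\tau\langle y,v\rangle$, the objective (3.2) is a constant plus $\tau$ times
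$$(3.7)\qquad Q(q,v)=2h\tau q^2+\tfrac12\|v-y\|_D^2+\Gamma(q,v).$$

**THEOREM 3.2.** *Let $\bar v=y-\bar\mu d_t$ with $0\le\bar\mu\le1$. Suppose that $\ell_t(1,\bar v)\le0$, that $\bar\mu\,\ell_t(1,\bar v)=0$, and that $\ell_j(1,\bar v)\le-\frac14$ for $j<t$. For sufficiently small $\tau$, the solution of the QP satisfies*
$$\|v-\bar v\|_\infty=O(\sqrt\tau),\qquad \Gamma=O(\sqrt\tau),\qquad |q|\le\tfrac2h\|\bar v\|_D+O(\sqrt\tau).$$
*The same holds with $\bar v=y$ when $\Omega=\{\mathbf 1,c^\circ\}$.*

*Proof.* The hypotheses are optimality conditions showing that $\bar v$ minimizes
$$G(v)=\tfrac12\|v-y\|_D^2+\max\{0,\max_{j\le t}\ell_j(1,v)\},$$
with $G(\bar v)=\frac12\|\bar v-y\|_D^2$. Trying $q=-2\langle a_0,\bar v\rangle/h$ and $v=\bar v$ gives $\min Q\le G(\bar v)+O(\tau)=O(1)$.

All three terms of $Q$ are nonnegative, so its minimizer has $\|v\|_D=O(1)$ and then $|q|=O(1)$. At this minimizer, $Q\ge G(v)-O(\tau)$. Strong convexity of $G$ now gives $\|v-\bar v\|_D=O(\sqrt\tau)$. It follows that
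$$\Gamma\le\tfrac12\|\bar v-y\|_D^2-\tfrac12\|v-y\|_D^2+O(\tau)=O(\sqrt\tau),$$
which also gives the bound on $q$.

For small $\tau$, the terms $\ell_j$ with $j<t$ are negative at the minimizer, and therefore inactive. Stationarity then provides $\mu\in[0,1]$ and $\eta\in[-1,1]$ with
$$4h\tau q+h\eta-\mu\tau/2=0,\qquad v=y-2\eta a_0-\mu d_t .$$
The first equation gives $\eta=O(\tau)$. Since $\|d_t\|_D\ge\beta-1$, the second gives $|\mu-\bar\mu|=O(\sqrt\tau)$. Since $\|d_t\|_\infty\le\beta+1$, we obtain the bound in the maximum norm.

Finally, $\nu\xi=1+9h+O(\tau)>0$, so the ignored constraint holds. For $\Omega=\{\mathbf 1,c^\circ\}$, omit all terms involving $\ell_j$ and $d_t$. $\square$

**THEOREM 3.3.** *For each $k$ there is $\epsilon_k>0$ such that the following holds for $\epsilon\le\epsilon_k$. If $a_0,\dots,a_T$ is a spread orbit of a $k$-network, then from every starting point CPMMC adds the cuts $c^\circ,c(a_0),\dots,c(a_T)$ in this order. If also $\Phi(a_T)=a_T$, it stops in the next round, and the memory samples receive the labels $a_T$, up to a common sign.*

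*Proof. The first round.* Write the scores as $\theta_ip+\tau z_i^Tv$. For arbitrary labels $y_i$, the QP with $\Omega=\{\mathbf 1\}$ has solution
$$p=\frac1{4hD}\sum_iy_i\theta_i,\qquad v=\sum_iy_iz_i .$$
Indeed, all $\theta_i$ are positive and sum to $5hD$, so $|p|\le\frac54$. Each coordinate of $v$ occurs in $O(1)$ samples, so $\|v\|_\infty=O(1)$. Thus $\nu\xi=\nu-4hp^2-\tau\|v\|_D^2$ is positive, as required.

The anchors coincide and so share one label. Their coefficients $\theta_i$ sum to $(3h-\frac14)D$, and all the others sum to $(2h+\frac14)D$. Hence $|p|\ge\frac15$, and every score outside the memory has the sign of $p$. By symmetry we may assume $p>0$.

Whatever the memory labels $y$ now are, the next QP has solution $p=\frac54$, $v=y+2a_0$. So do all later QPs of this round, with their own $y$. The round therefore ends with $\operatorname{sign}v=a_0$. All probes have scores above $1$, and all other samples have scores in $(-1,1)$. The most violated cut is $c^\circ$, and it is added because $\nu(g_{c^\circ}-\xi)=h/2+O(\tau)$.

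*Arrival at a state.* Suppose that $\Omega$ consists of $\mathbf 1$, $c^\circ$ and the cuts $c(a_j)$ with $j<t$, and that a QP is solved with memory labels $a_t$. For $t=0$ this happens in the second round. By (3.5), Theorem 3.2 applies with $\bar v=a_t$. The labels do not change, so further QPs return the same point.

A probe has score $1+\tau(q+A\pm L)$, where $A$ is $2^{1-k}a_{0j}v_j$ or $0$. We have
$$(3.8)\qquad |q|+|A|\le\tfrac16+\tfrac14+O(\sqrt\tau),\qquad |L|\ge\tfrac12-O(\sqrt\tau).$$
So exactly the lower probe of each pair has score below $1$, and the most violated cut is $c(a_t)$. By (3.6),
$$\nu(g_{c(a_t)}-\xi)=\tau(\ell_t-\Gamma)\ge\tau\big(\beta-\tfrac32-O(\sqrt\tau)\big)>\tfrac34\beta\tau .$$
Hence $c(a_t)$ is added.

*Passage to the next state.* Let $t<T$ and $\rho=\langle a_t,a_{t+1}\rangle$. The next round starts with memory labels $a_t$. Put
$$\bar\mu=\frac{\beta-\rho-\frac12}{\beta^2-2\beta\rho+1},\qquad \lambda=1-\beta\bar\mu=\frac{\frac\beta2+1-\beta\rho}{\beta^2-2\beta\rho+1}.$$
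Then $\bar v=a_t-\bar\mu d_t=\lambda a_t+\bar\mu a_{t+1}$ satisfies $\ell_t(1,\bar v)=0$. From $|\beta\rho|\le\frac14$ and $\beta\ge81$ we get
$$\lambda>0,\qquad \lambda+\bar\mu<1,\qquad \bar\mu-\lambda\ge\frac1{3\beta}.$$
Thus $\bar v$ is a convex combination of $0$, $a_t$ and $a_{t+1}$, and (3.5) gives $\ell_j(1,\bar v)\le-\frac14$ for $j<t$.

Every coordinate of $\bar v$ has the sign prescribed by $a_{t+1}$ and absolute value at least $1/(3\beta)$. By Theorem 3.2, the first QP of the round changes the memory labels to $a_{t+1}$ and keeps all other labels positive. The second QP is an arrival at $a_{t+1}$. Induction proves the first assertion.

*Stopping.* Suppose $\Phi(a_T)=a_T$, so that $d_T=(\beta-1)a_T$. After $c(a_T)$ is added, Theorem 3.2 applies with
$$\bar\mu=\frac{\beta-3/2}{(\beta-1)^2},\qquad \bar v=\frac{a_T}{2\beta-2}.$$
The labels remain $a_T$. At $(1,\bar v)$, every gate form is below $-\frac12$ and every parity form is above $\frac12$, so (3.8) holds again. The most violated cut takes the lower probe of each pair. The corresponding signed sum of the forms, divided by $D$, is
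$$(2^k(k-1)+2\omega)p=(\tfrac\beta2+k-\tfrac52)p .$$
Hence $\nu(g_c-\xi)=\tau(\frac\beta2+k-\frac52+O(\sqrt\tau))<\frac34\beta\tau$, and the algorithm stops.

Each QP depends on the preceding point only through its labels. The errors therefore do not accumulate, and $\epsilon_k$ is independent of $D$ and $T$. $\square$

## 4 Theoretical Analysis

We begin with the upper bound. Let $\sigma_1,\sigma_2,\dots$ be the eigenvalues of the empirical covariance matrix, so that $\sum_j\sigma_j\le R^2$.

**THEOREM 4.1.** *The number of cuts added by CPMMC is at most*
$$(4.9)\qquad \Big(1+\frac{4l}{n\epsilon}\Big)\prod_{j:\ \sigma_j>\epsilon/(4C)}\frac{8C\sigma_j}{\epsilon}\ \le\ \Big(1+\frac{4l}{n\epsilon}\Big)e^{3CR^2/\epsilon}.$$
*The same holds if each subproblem (2.1) is solved globally. For $b=0$ without the balance constraint, omit the first factor and use the uncentered second moment matrix.*

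*Proof.* Give score vectors the norm $\|u\|_n^2=\frac1n\sum_iu_i^2$. Suppose that $c$ is added at $u$, and that $c'$ is added later at $u'$, where the slack is $\xi'$. Since $y_iu_i'\le|u_i'|$, we have $g_c(u')\le\xi'$. Therefore
$$\epsilon<g_{c'}(u')-g_c(u')=\frac1n\sum_{i:\,c_i\ne c'_i}\big|1-|u_i'|\big|\le\|u-u'\|_n .$$
The last step holds because $1$ lies between $|u_i|$ and $|u_i'|$ whenever $c_i\ne c_i'$.

Next we locate the score vectors. Write $u_i=w^T\tilde x_i+\bar u$, where the $\tilde x_i$ are the centered samples. The balance constraint says $|\bar u|\le l/n$. In the variables $(w,\bar u,\xi)$, the optimality conditions of any QP give multipliers $\lambda_c\ge0$ with $\sum_c\lambda_c\le C$ and
$$w=\frac1n\sum_i\gamma_i\tilde x_i,\qquad \gamma_i=y_i\sum_c\lambda_cc_i\in[-C,C].$$
This also applies to a global solution of (2.1), which solves the QP for its own labels.

Hence $u-\bar u\mathbf 1=\tilde K\gamma/n$, where $\tilde K$ is the centered Gram matrix. This vector is orthogonal to $\mathbf 1$ and lies in an ellipsoid with semi-axes $C\sigma_j$.

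Split the range of $\bar u$ into at most $1+4l/(n\epsilon)$ intervals of length at most $\epsilon/2$, and consider the iterates belonging to one interval. Along the axes with $C\sigma_j\le\epsilon/4$, any two of them differ by at most $\epsilon/2$ in norm. Their projections onto the remaining axes are therefore more than $\epsilon/2$ apart.

These projections lie in an ellipsoid $E$ containing the ball of radius $\epsilon/4$. The balls of that radius around them are disjoint and lie in $2E$. Comparing volumes gives the product in (4.9). The inequality in (4.9) follows from $\ln(8x)\le3x$. $\square$

For the lower bound we need long spread orbits. We use a theorem of Cattell and Muzio [1]: *every irreducible polynomial over $\mathbb F_2$ is the characteristic polynomial of a tridiagonal matrix, which can be found in polynomial time.* We identify $x\in\mathbb F_2$ with $(-1)^x$.

**THEOREM 4.2.** *Let $T\le\frac17e^{\delta^2m/4}$, and fix $Z_0,\dots,Z_T\in\mathbb F_2^m$. Let $M$ be a tridiagonal matrix whose characteristic polynomial is a uniformly random irreducible polynomial of degree $m$. Let $X,Y\in\mathbb F_2^m$ be independent and uniform, and put $X_t=M^tX$ and $Y_t=M^tY$. With probability at least $\frac23$, each of the six sequences*
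$$(4.10)\qquad X_t,\quad Y_t,\quad X_t+Y_t,\qquad X_t+Z_t,\quad Y_t,\quad X_t+Y_t+Z_t$$
*has normalized inner products in $[-\delta,\delta]$ between all distinct times in $\{0,\dots,T\}$.*

*Proof.* At least $2^{m-1}$ elements of $\mathbb F_{2^m}$ have degree $m$, and at most $T^2$ have multiplicative order at most $T$. So, except with probability $2T^22^{-m}$, the order of $M$ exceeds $T$.

In that case $M^t-M^{t'}$ is invertible for distinct $t,t'\le T$, because $\mathbb F_2[M]$ is a field. In each sequence, the difference between two terms is then uniform on $\mathbb F_2^m$. By Hoeffding's inequality, their normalized inner product exceeds $\delta$ in absolute value with probability at most $2e^{-\delta^2m/2}$. The total failure probability is at most $14T^2e^{-\delta^2m/2}\le\frac27$. $\square$

We can now prove that the exponent in Theorem 4.1 has the right order.

**THEOREM 4.3.** *There are absolute constants $C_0,\epsilon_0>0$ with the following property. Whenever $CR^2\ge C_0$ and $\epsilon\le\epsilon_0$, there is a dataset of $n=\Theta(CR^2/\epsilon)$ samples, with norms at most $R$ and $s\le4$, on which CPMMC adds $2^{\Omega(CR^2/\epsilon)}$ cuts from every starting point.*

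*Proof.* Take $k=3$ and $D=3m$. Let $\Phi$ apply $M$ to each of three registers of $m$ bits. The list $N_j$ consists of $j$ and its two cyclic neighbors in its register. Each row of $M$ is non-zero, so each $\Phi_j$ is balanced.

Group corresponding positions of the three registers into triples. The states $(X_t,Y_t,X_t+Y_t)$ are even. By Theorem 4.2, some choice of $M,X,Y$ makes them a spread orbit with $T=\lfloor\frac17e^{\delta^2m/4}\rfloor$. Theorem 3.3 then gives at least $T+2$ cuts.

Every score involves at most $p$ and three coordinates of $v$, so $s\le4$. By (3.3), if $C_0$ is large enough, we can take $m=\Theta(CR^2/\epsilon)$ while keeping all norms at most $R$. $\square$

One might hope that a global solver, or a better choice of cuts, would avoid this growth. The next theorem excludes small working sets that approximate OPT, even when fractional cuts are allowed.

**THEOREM 4.4.** *Let $CR^2\ge6$, $\epsilon\le1/78$ and $D=\lfloor(CR^2-3)/(39\epsilon)\rfloor$. There are $n=3D$ samples, with norms at most $R$ and $s\le2$, such that for every $\Omega\subset[0,1]^n$ with $|\Omega|<e^{D/32}$, the value of (2.1) is less than $\mathrm{OPT}-C\epsilon$. In particular, every global solution of (2.1) violates some constraint by more than $\epsilon$.*

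*Proof.* Put $\tau=13\epsilon\le\frac16$ and $w=(\sqrt{C/3}\,p,\sqrt{C\tau/(3D)}\,v)$. For each $j\le D$, take three samples with scores $\tau v_j$, $p+\tau v_j$ and $p-\tau v_j$. Their squared norms are at most $(3+3\tau D)/C\le R^2$. Multiplied by $3/C$, the objective is
$$J=\tfrac12p^2+\tfrac\tau2\|v\|_D^2+3\xi .$$

We first show that $J\ge\frac32$ in the full problem. By symmetry, assume $p\ge0$. With $t=\tau|v_j|$, coordinate $j$ contributes to the average of the regularizer and the hinge losses at least
$$\frac{t^2}{2\tau}+(1-t)+(1-|p-t|)=2-p+\frac{t^2}{2\tau}-2(t-p)_+ .$$
We use $t^2/(2\tau)\ge2t-2\tau$. If $p\ge\tau$, the contribution is at least $2-p$, so $J\ge\frac12p^2+2-p\ge\frac32$. If $p<\tau$, it is at least $2-3\tau\ge\frac32$.

Now take $p=1$ and $v$ uniform in $\{\pm1\}^D$. Each cut satisfies $3g_c\le1-\tau+\tau\langle z_c,v\rangle$ for some fixed $z_c\in[-1,1]^D$. Hoeffding's inequality gives $\Pr[\langle z_c,v\rangle>\frac14]\le e^{-D/32}$. So some $v$ is feasible for all of $\Omega$ with $3\xi=1-\frac34\tau$.

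At this point $J=\frac32-\frac\tau4$. In the original units, the gap is at least $C\tau/12>C\epsilon$. If a global solution violated no constraint by more than $\epsilon$, raising its slack by $\epsilon$ would give a feasible point of value below OPT. $\square$

Long runs alone would leave open a faster way to compute the same output. The simulation makes this unlikely.

**THEOREM 4.5.** *Deciding whether CPMMC assigns two given samples to the same cluster is PSPACE-hard under randomized polynomial-time reductions. This holds for rational data with $R\le1$, $s=O(1)$, $1/\epsilon=O(1)$ and $C=O(n)$, whatever the starting point.*

*Proof.* Fix a one-tape machine for a PSPACE-complete language that always halts on its first cell. On the given input it uses polynomial space $S$ and at most $2^{O(S)}$ steps.

Encode each tape cell, with the head state if present, by a constant number of bits. This gives a Boolean network on $O(S)$ bits with bounded fan-in and fan-out. It has a *halted* bit and an *answer* bit, and it is stationary once the halted bit is $1$.

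Let $m$ be a power of two that is a sufficiently large constant multiple of $S$. Attach a complete binary tree with $m/4$ leaves, initially all zero. Its root copies the halted bit, and each other node copies its parent. Pad the network to $m$ bits with constants, and call its states $Z_t$. All leaves become $1$ at the same time $T\le2^{O(S)}+\log_2m$, and $Z_T$ is stationary.

Assign the $m$ positions to the leaves, four to each leaf. Define $\Phi$ on six registers of $m$ bits as follows.

1. Read $X$ and $Y$ from registers 1 and 2. Read $Z$ as the sum of registers 1 and 4.
2. Put $X_i'=(MX)_i$ if the leaf of position $i$ is $0$ in $Z$, and $X_i'=X_i$ otherwise. Define $Y'$ in the same way.
3. Let $Z'$ be the successor of $Z$, and write out the six combinations (4.10) of $X',Y',Z'$.

For fixed $Z$, each output is a non-constant affine function of $(X,Y)$, so it is balanced. Fan-in and fan-out are bounded by a constant $k$ that depends only on the machine. Padding the lists makes $\Phi$ a $k$-network.

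Form triples from registers 1–3 and from registers 4–6. Up to time $T$ the orbit is given by (4.10), its states are even, and its last state is fixed. Our choice of $m$ ensures $T\le\frac17e^{\delta^2m/4}$. Choosing $M,X,Y$ as in Theorem 4.2 makes the orbit spread with probability at least $\frac23$.

By Theorem 3.3, CPMMC then outputs the last state, up to sign. The two memory samples at the answer position of registers 1 and 4 lie in the same cluster exactly when the answer bit is $0$. We let $0$ encode acceptance.

Finally, take $\tau=A_1^2/(4hD)$ and $C=\nu A_2^2/(4h)$ for integers $A_1,A_2$. The samples (3.3) become $(\theta/A_2,\,zA_1/A_2)$, which are rational. Suitable $A_1,A_2=\Theta(\sqrt D)$ give $\epsilon\in[\epsilon_k/2,\epsilon_k]$, $R\le1$ and $C=O(n)$. $\square$

To restore the bias and the balance constraint in Theorems 4.3–4.5, add the reflection $-x_i$ of each sample and set $l=0$. This forces $b=0$. Theorem 4.4 carries over because it allows fractional cuts. Theorems 4.3 and 4.5 carry over for every start with $b=0$ at which the anchors have non-zero score. A reflected pair with score zero acts as one sample with label $0$, which the analysis of the first round permits.

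## 5 Scope of the Bounds

**5.1 How Does the Time Scale with $n$ and $s$?** The linear time claim of [20] is correct for data of bounded norm. That paper relies on experiments to bound the number of CCCP steps, but its stopping rule allows a proof.

**THEOREM 5.1.** *Suppose CCCP stops once a QP fails to reduce the preceding QP value by a factor $1-\alpha$. For fixed $CR^2$, $\epsilon$ and $\alpha$, CPMMC uses $O(sn)$ arithmetic operations.*

*Proof.* Every QP has value at most $C$, since $w=0$, $b=0$, $\xi=1$ is feasible. The cut $\mathbf 1$ and the assumption $l\le n/2$ give $\xi\ge\frac12-R\|w\|$. Distinguishing whether $\|w\|\le1/(4R)$, we see that every QP has value at least $\min\{C/4,1/(32R^2)\}$.

Each round therefore has $O(\alpha^{-1}\log(2+CR^2))$ steps. The dual of a QP has $|\Omega|+2$ variables and is formed in time $O(|\Omega|^2sn)$ [20]. Theorem 4.1 bounds both $|\Omega|$ and the number of rounds by a constant. $\square$

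For bounded features the claim fails. Fix $C$ and $\epsilon\le\epsilon_0$, and take the dataset of Theorem 4.3 with $R^2=\lfloor s/4\rfloor$. Replace each coordinate by $R^2$ copies, each divided by $R$. The Gram matrix, and hence the run, is unchanged. We obtain $O(s)$ samples with sparsity at most $s$ and features in $[-1,1]$, on which CPMMC adds $2^{\Omega(s)}$ cuts. Since such data always have squared norms at most $s$, the worst case is $2^{\Theta(s)}$.

On the other hand, only eigenvalues above $\epsilon/(4C)$ enter (4.9). For fixed $CR^2$ and a bounded number of such eigenvalues, the number of cuts is polynomial in $1/\epsilon$.

**5.2 Are Large Working Sets Needed on Ordinary Data?** The obstruction of Theorem 4.4 also occurs for two separated clusters with Gaussian noise. We again take $b=0$.

**THEOREM 5.2.** *There are absolute constants $C,\epsilon,A>0$ with the following property. Let $x_i=(y_i/2,\zeta_i)$, where the $y_i$ are uniform signs and $\zeta_i\sim N(0,I_d)$, all independent. If $d$ is large and $n\ge Ad$, then with probability at least $0.9$, every working set for which (2.1) has value at least $\mathrm{OPT}-C\epsilon$ has size $2^{\Omega(d)}$.*

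*Proof.* The expected loss of $w=(w_0,v)$ is $\mathbb E(1-|w_0/2+\|v\|\zeta|)_+$, where $\zeta\sim N(0,1)$. This is a continuous function of $(w_0,\|v\|)$, and it is positive on $\|w\|^2\le3$. So it is at least an absolute constant $2\kappa$ there.

By symmetrization and contraction [7], the expected uniform deviation of the empirical loss on this ball is $O(\sqrt{d/n})$. For large $A$, the deviation is at most $\kappa$ with probability at least $0.95$. Choosing $C=3/(2\kappa)$ then gives $\mathrm{OPT}\ge\frac32$. Put $\epsilon=1/(10C)$.

With probability tending to one, the matrix with rows $\zeta_i$ has operator norm at most $2\sqrt n$, and
$$\frac1n\sum_i\Big(1-\frac{2\|\zeta_i\|}{\sqrt{\pi d}}\Big)_+\le\epsilon .$$
Fix such data, and take $w_0=0$ and $v\sim N(0,2I_d/d)$. Each $g_c$ is a $2$-Lipschitz function of $v$ with mean at most $\epsilon$. By Gaussian concentration, it exceeds $2\epsilon$ with probability at most $e^{-\epsilon^2d/16}$.

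Also $\frac12\|v\|^2\le1.1$ with probability at least $\frac12$. So if $|\Omega|<\frac12e^{\epsilon^2d/16}$, the value of (2.1) is at most $1.1+2C\epsilon=1.3<\mathrm{OPT}-C\epsilon$. $\square$

**5.3 Does the Upper Bound Extend to Other Losses?** Consider minimizing $\frac12\|w\|^2+\frac Cn\sum_if_i(w)$, with nonnegative losses
$$f_i(w)=\max_c\min_y\big(\Delta_{icy}-w^T\phi_{icy}\big),\qquad\|\phi_{icy}\|\le R,$$
and at most $K\ge2$ pairs $(c,y)$ for each sample. This form includes transductive, multiple-instance and latent structural SVMs without a bias. A cut selects one $c$ per sample, and a CCCP step fixes the minimizing $y$ in each term of each cut.

**THEOREM 5.3.** *For these losses, the one-slack cutting plane method adds at most $K^{O(CR^2/\epsilon)}$ cuts, whether the subproblems are solved globally or by any positive number of CCCP steps.*

*Proof.* Define the seminorm $\|w\|_*=\frac1n\sum_i\max_{c,y}|w^T\phi_{icy}|$. The average loss and every cut are $1$-Lipschitz for it. A cut equals the average loss at the point where it is added, and is more than $\epsilon$ below it at each later point where a cut is added. Hence these points are more than $\epsilon/2$ apart in $\|\cdot\|_*$.

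By the optimality conditions, they lie in $C\mathcal Z$, where $\mathcal Z=\frac1n\sum_i\operatorname{conv}(\{0\}\cup\{\phi_{icy}\}_{c,y})$. For a standard Gaussian vector $\zeta$,
$$\mathbb E\sup_{z\in\mathcal Z}\zeta^Tz\le\mathbb E\|\zeta\|_*\le W:=R\sqrt{2\ln(2K)} .$$

We apply Sudakov's inequality and its dual [7, section 3.3]. The first covers $C\mathcal Z$ by $\exp O(C^2W^2/\varrho^2)$ Euclidean balls of radius $\varrho$. The second covers each of these by $\exp O(\varrho^2W^2/\epsilon^2)$ balls of $\|\cdot\|_*$-radius $\epsilon/4$. Each final ball contains at most one of the points. Taking $\varrho^2=C\epsilon$ proves the bound. $\square$

**5.4 Does the Order of the Loops Matter?** When CCCP has converged and CPMMC stops, the last QP is a relaxation of the SVM problem for the output labels. So the output has objective within $C\epsilon$ of the best SVM for its own labels.

The same guarantee is available with the loops exchanged, as in the later journal article [15] and in latent SVM training [17]. Fix the labels and solve the convex problem to accuracy $C\epsilon/2$, using $O(CR^2/\epsilon)$ cuts [4]. Relabel and repeat. Once the objective falls by less than $C\epsilon/2$, return the preceding point. This takes $O(1/\epsilon)$ repetitions and $O(CR^2/\epsilon^2)$ cuts in total.

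Theorems 4.3 and 4.5 do not apply to that method. They show that the two nestings, which give the same local guarantee, are exponentially far apart in cost. Theorem 4.4 applies to any method that uses a relaxation (2.1) to certify global accuracy.

## 6 Conclusions

The one-slack cutting plane method remains independent of the sample size and the dimension when the labels are unknown. Its worst-case number of constraints, however, rises from $O(CR^2/\epsilon)$ to $2^{\Theta(CR^2/\epsilon)}$, with either local or global solution of the subproblems. With local solution, even its output is PSPACE-hard to compute. These are asymptotic statements: the constant in the exponent of Theorem 4.3 is very small, and the results do not contradict the fast runs reported in [20]. The sharp constant remains open, as does the behavior of the CCCP-based algorithm on random data.
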